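# Sharp Forgetting Rates for Online PNSGD on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Sordello, Bu and Dong gave decaying noise schedules under which their privacy bound for a record in online projected noisy stochastic gradient descent (PNSGD) levels off at a limit $(\epsilon,\delta^*)$. We determine how far this guarantee can be improved. We consider smooth convex Lipschitz losses on a convex domain of diameter $D$, with Gaussian noise in $\mathbb R^d$ or Laplace noise on an interval. Gradient steps are nonexpansive, and the sensitivity and noise scale of each step are at most $D$.

Suppose that the noise decreases to zero and its accumulated variance $\Sigma_n$ per coordinate diverges. In fixed dimension the record then has *pure* differential privacy, with worst-case parameter $\epsilon=\exp(-(1+o(1))\pi^2\Sigma_n/(2D^2))$.

Next, fix $\epsilon>0$ and a Gaussian schedule whose variance diverges and whose scale drops by at most a constant factor per step. The number of steps needed for $(\epsilon,\delta)$-privacy is then
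$$\log_2\log\min\{d,\log(1/\delta)\}+O(1).$$
Thus the optimal dimension-free $\delta$ is triply exponentially small in the number of steps. All our lower bounds use linear losses.

## 1 Introduction

Privacy amplification by iteration (Feldman et al., 2018) is the gain in privacy that a record receives from later noisy updates when only the final iterate is published. In an online algorithm these updates keep arriving. We ask how quickly they erase the record.

Let $P$ and $Q$ be the output laws on two datasets that differ only in a given record. The algorithm is $(\epsilon,\delta)$-DP for that record if $P(\mathcal A)\le e^\epsilon Q(\mathcal A)+\delta$ for all such pairs and all events $\mathcal A$. The case $\delta=0$ is called pure DP.

Starting from $w_0\in\mathbb K$, PNSGD computes
$$w_t=\Pi_{\mathbb K}\big(w_{t-1}-\eta(\nabla_w\ell(w_{t-1},x_t)+Z_t)\big),\qquad t=1,\dots,n,$$
and releases $w_n$. The independent noises are either $N(0,\sigma_t^2I_d)$ or, when $d=1$, Laplace with scale $v_t$. We write $a_t=\eta\sigma_t$ or $a_t=\eta v_t$ respectively, and set
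$$\Delta=2\eta L,\qquad a=\max_{t\le n}a_t,\qquad V_{s,t}=\sum_{s<j\le t}a_j^2,\qquad V_n=V_{0,n}.$$
The following assumptions hold throughout.

- $\mathbb K\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.
- Each $\ell(\cdot,x)$ is convex and $\beta$-smooth on $\mathbb R^d$, and its gradient has norm at most $L$ on $\mathbb K$.
- $\eta\le2/\beta$, $0<\Delta\le D$ and $0<a_t\le D$.

Our starting point is the following bound, stated without strong convexity.

**Theorem 1** (Asoodeh et al., 2020; Sordello et al., 2021). *Let $\theta(r)$ be the hockey-stick divergence of order $e^\epsilon$ between the unit-scale noise and its translate by a distance $r$. PNSGD is $(\epsilon,\delta)$-DP for record $i$ with*
$$\delta=\theta(\Delta/a_i)\prod_{t=i+1}^nB_t,\qquad B_t=\theta(D/a_t).$$

For Laplace and Gaussian noise respectively, Sordello et al. propose
$$a_t=\frac{D}{2\log(t^\alpha/C_1+C_2)},\qquad a_t=\frac{D}{2\sqrt{W\big(t^{2\alpha}/(2\pi C_1^2)+C_2\big)}}.\tag{1}$$
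Here $\alpha>1$ and $W$ is the Lambert function. We take $C_2\ge2$, so that $a_t\le D$. These schedules make $\sum_t(1-B_t)$ finite, so the bound of Theorem 1 levels off.

To measure the possible improvement, we put the protected record first. Let $\epsilon_n(d)$ be its worst-case pure DP parameter, and let $\delta_n(\epsilon,d)$ be its worst-case $\delta$. The worst case ranges over all domains, initial points, losses and datasets allowed above. By conditioning on $w_{i-1}$, every upper bound also applies to record $i$ with the schedule $a_i,\dots,a_n$. Lower bounds concern the first record unless we say otherwise.

Section 3 proves a pure DP bound. Section 4 identifies $\epsilon_n(d)$ up to constants and shows that, for the schedules (1) and fixed $d$,
$$\log\epsilon_n\sim-\frac{\pi^2n}{4\alpha^2\log^2n}\quad\text{(Laplace)},\qquad \log\epsilon_n\sim-\frac{\pi^2n}{16\alpha\log n}\quad\text{(Gaussian)}.\tag{2}$$
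Section 5 determines the dependence on $\delta$ and $d$ for Gaussian noise. Its lower bound comes from a convex body on which projection alone preserves a trace of the record for as long as possible.

## 2 Related Work

Feldman et al. (2018) bound the Rényi divergence of the last iterate, and Balle et al. (2019) refine this for strict contractions. For constant Gaussian noise, the method of Bok et al. (2024) gives $\Delta/\sqrt{V_n}$-Gaussian DP for the first record. This is optimal without projection. At fixed $\epsilon$ it gives $\log(1/\delta)$ of order $V_n$, and it never gives $\delta=0$.

On bounded domains, Altschuler and Talwar (2022) prove that the privacy loss of repeated passes saturates. Altschuler and Talwar (2023) show that, for convex losses, an accumulated variance of order $D^2$ is necessary and sufficient for mixing. Their result is the closest predecessor of Section 4, where we obtain the exact exponent and do so for pure DP. Bravo et al. (2025) extend that approach beyond nonexpansive maps. Chien et al. (2024) obtain exponential decay of Rényi divergences through log-Sobolev inequalities, and Hu et al. (2024) study a single Gaussian release clipped to a box. To our knowledge, neither the sharp rates in pure DP nor either side of the triple-exponential law has been published.

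Several of our tools have classical origins. Lemma 3(b) is a discrete form of the gradient estimate of Hamilton (1993). We derive it using the duality between Rényi bounds and Harnack inequalities (Wang, 1997; Altschuler and Chewi, 2023). Iterating it is in the spirit of extrapolation arguments for ultracontractivity (Coulhon, 1990).

The total variation comparison in Section 4 adapts the reflection arguments of Chen and Wang (1994) and Andrews and Clutterbuck (2013). See Eberle and Majka (2019) for reflection couplings in discrete time. The constant $\pi^2/D^2$ is that of Payne and Weinberger (1960), and it also governs small deviations of random walks (Mogul'skii, 1974).

## 3 Pure Privacy for PNSGD

Projection makes a Gaussian step purely private, but with a parameter that grows with the dimension. We first show that further steps quickly weaken this dependence.

**Theorem 2.** *For both noises,*
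$$\epsilon_n(d)\le\frac{16\,\Delta D}{V_n}\,(9d)^{2a^2/V_n}.$$
*For Gaussian noise and $V_n\le2D^2$, we also have $\epsilon_n(d)\ge c\,\Delta D/V_n$ with an absolute constant $c>0$.*

The two bounds match up to an absolute constant when $a^2\log(9d)\le V_n\le 2D^2$.

In all proofs we rescale so that $D=1$. The maps $\psi_x(w)=w-\eta\nabla\ell(w,x)$ are nonexpansive. They send $\mathbb K$ into the convex set $\mathbb K^+$ of points within distance $\Delta/2$ of $\mathbb K$.

Given a bounded measurable test function $f$, define backwards in time
$$f_n=f,\qquad F_t(y)=\mathbb E f_t\big(\Pi_{\mathbb K}(y-\eta Z_t)\big),\qquad f_{t-1}=F_t\circ\psi_{x_t}\quad(t\ge2).$$
These functions are the same for both datasets. The expectations of $f$ under the two output laws are $Pf=F_1(y)$ and $Qf=F_1(y')$, where $y,y'\in\mathbb K^+$ and $\|y-y'\|\le\Delta$.

When $\inf f>0$, let $H_t=\log(\sup f_t/\inf f_t)$, and let $G_t$ be the Lipschitz constant of $\log F_{t+1}$ on $\mathbb K^+$. For $1\le t<n$, the function $\log f_t$ is $G_t$-Lipschitz, so $H_t\le G_t$. Moreover,
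$$|\log Pf-\log Qf|\le\Delta G_0.\tag{3}$$
A bound on the left side for all such $f$ proves pure DP: take $f=\mathbf 1_{\mathcal A}+\delta$ and let $\delta\downarrow0$.

**Lemma 3.** *The following hold.*

*(a) $G_{t-1}\le G_t$ for $1\le t<n$.*

*(b) $G_s^2\le2H_t/V_{s,t}$ for $0\le s<t\le n$.*

*(c) $G_{t-1}\le3\sqrt d/a_t^2$ for $1\le t\le n$.*

The proof is in Appendix A. Since $H_t\le G_t$, part (b) takes a square root of the current bound, and it can be applied repeatedly.

**Lemma 4.** *Let $0\le s<m\le n$, $N\ge1$ and $U>0$. Suppose that $V_{s,m}\ge2U$ and that $G_{t-1}\le N/a_t^2$ for $s<t\le m$. Then*
$$G_s\le\frac8U\,N^{\min\{1,\,2a^2/U\}}.$$

*Proof.* Put $t_0=s$. At stage $j\ge1$, let $t_j$ be the first index with $V_{t_{j-1},t_j}\ge2^{-j}U$. Stop if $a_{t_j}^2\ge2^{-j}U$. Otherwise $V_{t_{j-1},t_j}<2^{1-j}U$, and we continue.

The stages before $j$ use at most $2U-2^{2-j}U$ of $V_{s,m}$, so $t_j\le m$ exists. The indices increase strictly, so the procedure stops at some stage $j$.

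Set $u_l=UG_{t_l}/2^{l+3}$ for $0\le l<j$. Lemma 3(b) gives $u_{l-1}^2\le u_l$ for $1\le l<j$. Lemma 3(a) and the stopping rule give
$$G_{t_{j-1}}\le G_{t_j-1}\le2^jN/U,$$
so $u_{j-1}\le N$. Hence $u_0\le N^{2^{1-j}}$. The stopping rule also gives $2^{1-j}\le\min\{1,2a^2/U\}$. ∎

*Proof of Theorem 2.* For the upper bound, apply Lemma 4 with $s=0$, $m=n$, $U=V_n/2$ and $N=3\sqrt d$, and use (3).

For the lower bound we use the *interval example*. Take $\mathbb K=[-\frac12,\frac12]\times\{0\}^{d-1}$ and $\ell(w,x)=-xw^{(1)}$ with $x\in[-L,L]$, and let all records after the first be zero. The iterates form a clipped random walk.

Take $f=\mathbf 1\{w^{(1)}>0\}$. By symmetry, $F_1(0)=1/2$. A walk from $-1/4$ stays negative if all partial sums of the noise have absolute value below $1/4$. Doob's inequality therefore gives $F_1(-1/4)\le2e^{-1/(32V_n)}$.

If $V_n\le1/100$, it follows that $\log F_1$ increases by at least $1/(64V_n)$ on $[-1/4,0]$. Split this interval into at most $2/\Delta$ pieces of length at most $\Delta$. The endpoints of any piece are reached from its midpoint by two admissible first records. Hence $\epsilon_n(d)\ge\Delta/(128V_n)$.

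If $1/100\le V_n\le2$, we use $\epsilon_n(d)\ge\Delta e^{-\pi^2}$, which follows from (4) below. ∎

## 4 Asymptotic Analysis for $\epsilon$ under Decaying Noise

Once $V_n$ exceeds $D^2$, the decay becomes exponential and is described by a one-dimensional walk. Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_t$ distributed as one coordinate of $\eta Z_t$. Write $\varphi_t$ for its density and $\hat\varphi_t$ for its characteristic function. Its variance is $\nu a_t^2$, where $\nu=1$ for Gaussian noise and $\nu=2$ for Laplace noise.

Put $S_t=\xi_t+\dots+\xi_n$ and
$$\tau_n=\mathbb P\big(|S_1|\le\Delta/2,\ \ |S_t|\le D/2\text{ for }2\le t\le n\big).$$

**Theorem 5.** *For both noises and every schedule,*
$$\frac\Delta D\,e^{-\nu\pi^2V_n/(2D^2)}\ \le\ \tau_n\ =\ \delta_n(0,d)\ \le\ \epsilon_n(d).\tag{4}$$
*If $V_n\ge2D^2$, then $\epsilon_n(d)\le C\tau_n$, where $C=Ge^{G+3\pi^2}$ and $G=8(9d)^{a^2/D^2}$.*

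The factor $C$ is bounded in terms of $d$ alone. It is bounded by an absolute constant when $a^2\log(9d)\le D^2$.

*Proof.* For an odd nondecreasing function $g$ on $[-\frac12,\frac12]$, define
$$T_tg(r)=\mathbb E\,g\big(\Pi_{[-1/2,1/2]}(r+\xi_t)\big).$$
This function is again odd and nondecreasing. For $r\ge0$,
$$T_tg(r)=\int_0^\infty g(\min\{u,\tfrac12\})\,\big[\varphi_t(u-r)-\varphi_t(u+r)\big]\,du.\tag{5}$$
The bracket is nonnegative, so $T_t$ preserves inequalities between functions on $[0,\frac12]$.

*Reflection.* Say that $h$ has modulus $g$ if $|h(w)-h(w')|\le2g(\|w-w'\|/2)$ for all $w,w'$. We claim that if $f_t$ has modulus $g$, then $F_t$ and $f_{t-1}$ have modulus $T_tg$.

Choose coordinates in which $y=(r,0)$ and $y'=(-r,0)$. In the integral for $F_t(y)-F_t(y')$, pair $(u,z)$ with $(-u,z)$ for $u>0$. Their projections are at distance at most $\min\{2u,1\}$, so the values of $f_t$ differ by at most $2g(\min\{u,\frac12\})$. The weight of the pair is the bracket in (5) times a probability density in $z$. This proves the claim for $F_t$. Nonexpansiveness gives it for $f_{t-1}$.

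*Total variation.* Every indicator has modulus $g_n=\frac12\operatorname{sgn}$. With $g_s=T_{s+1}\cdots T_ng_n$, we obtain $\delta_n(0,d)\le2g_0(\Delta/2)$. Equality holds in the interval example with $w_0=0$, first record $\pm L$, and the event $\{w_n^{(1)}>0\}$.

Differentiating gives
$$g_{n-1}'=\varphi_n,\qquad g_{t-1}'=\varphi_t*(\mathbf 1_{[-1/2,1/2]}\,g_t')\quad(t<n).$$
So $g_0'$ is the density of $S_1$ on the event that $|S_t|\le\frac12$ for all $t\ge2$. Thus $2g_0(\Delta/2)=\tau_n$. The last inequality of (4) holds because pure $\epsilon$-DP bounds total variation by $\epsilon$.

*Lower estimate.* Since $\sin(\pi\min\{u,\frac12\})\ge\sin\pi u$, formula (5) gives
$$T_t[\sin(\pi\,\cdot)](r)\ge\hat\varphi_t(\pi)\sin\pi r.$$
For both noises, $\hat\varphi_t(\pi)\ge e^{-\nu\pi^2a_t^2/2}$. Starting from $g_n(r)\ge\frac12\sin\pi r$, we get
$$g_s(r)\ge\tfrac12e^{-\nu\pi^2V_{s,n}/2}\sin\pi r\ge r\,e^{-\nu\pi^2V_{s,n}/2},\qquad0\le r\le\tfrac12.\tag{6}$$
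Taking $s=0$ completes (4).

*Pure DP.* Let $s$ be the largest index with $V_{s,n}\ge2$, so that $V_{s,n}\le3$. Lemma 4 with $U=1$ and $N=3\sqrt d$ gives $G_s\le G$.

If $s\ge1$, normalize $f$ so that $\inf f_s=1$. Then $Pf,Qf\ge1$, and $f_s$ is $Ge^G$-Lipschitz. The reflection claim bounds $|Pf-Qf|$, and hence $|\log Pf-\log Qf|$. This yields
$$\epsilon_n(d)\le2Ge^G\,(T_1\cdots T_s\,\mathrm{id})(\Delta/2).\tag{7}$$
If $s=0$, then (7) follows directly from (3).

By (6), $\mathrm{id}\le e^{3\pi^2}g_s$ on $[0,\frac12]$. The right side of (7) is therefore at most $C\tau_n$. ∎

### 4.1 Laplace Noise

For Laplace noise the answer is an explicit product, as in Theorem 1. Let $\omega_t\in(0,\pi/D)$ be the solution of $a_t\omega_t\tan(\omega_tD/2)=1$, and put
$$\lambda_t=\frac1{1+a_t^2\omega_t^2}.$$

**Theorem 6.** *For Laplace noise with nonincreasing scales and $V_n\ge2D^2$,*
$$\frac\Delta D\prod_{t=1}^n\lambda_t\ \le\ \delta_n(0,1)\ \le\ \epsilon_n(1)\ \le\ C\,\frac\Delta D\prod_{t=1}^n\lambda_t,$$
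*where $C$ is an absolute constant. If in addition $a_t\to0$ and $V_n\to\infty$, then $\log\epsilon_n(1)\sim-\pi^2V_n/D^2$.*

*Proof.* Let $u=\varphi_t*(\mathbf 1_{[-1/2,1/2]}\cos(\omega_t\,\cdot))$. This function is even and $C^1$. It solves $u-a_t^2u''=\cos\omega_tr$ inside the interval and is proportional to $e^{-|r|/a_t}$ outside.

Thus $u=\lambda_t\cos\omega_tr+c\cosh(r/a_t)$ inside the interval, with $a_tu'+u=0$ at $r=\frac12$. The equation for $\omega_t$ forces $c=0$. Integrating, we find that
$$T_t[\sin(\omega_t\,\cdot)]=\lambda_t\sin(\omega_t\,\cdot)\qquad\text{on }[-\tfrac12,\tfrac12].$$

The frequencies $\omega_t$ are nondecreasing in $t$. Both $\sin z/z$ and $z\cot z$ decrease on $(0,\pi/2]$. Hence, for $0\le r\le\frac12$,
$$\frac{\sin\omega_tr}{\omega_t}\le\frac{\sin\omega_{t-1}r}{\omega_{t-1}},\qquad \frac{\sin\omega_tr}{\sin(\omega_t/2)}\ge\frac{\sin\omega_{t-1}r}{\sin(\omega_{t-1}/2)}.$$

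For the lower bound, start from $2g_n(r)\ge\sin(\omega_nr)/\sin(\omega_n/2)$ and use the second inequality between successive operators. By concavity of the sine,
$$\tau_n\ge\frac{\sin(\omega_1\Delta/2)}{\sin(\omega_1/2)}\prod_{t\le n}\lambda_t\ge\Delta\prod_{t\le n}\lambda_t.$$

For the upper bound, insert $r\le\frac\pi2\sin(\omega_sr)/\omega_s$ in (7) and use the first inequality. This gives $\epsilon_n(1)\le\frac\pi2Ge^G\Delta\prod_{t\le s}\lambda_t$, which also holds when $s=0$. Here $G\le72$, and the omitted factors satisfy $\prod_{s<t\le n}\lambda_t\ge e^{-3\pi^2}$.

The last assertion follows because $\omega_t\to\pi$ when $a_t\to0$. ∎

For small noise, $1-\lambda_t\sim\pi^2a_t^2/D^2$. In comparison, $1-B_t=e^{\epsilon/2-D/(2a_t)}$ is exponentially small in $1/a_t$. This gap is the reason that Theorem 1 levels off under (1).

### 4.2 Gaussian Noise

For Gaussian noise we replace the exact eigenfunction by a sine of slightly lower frequency than $\pi/D$.

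**Theorem 7.** *For Gaussian noise with $a_t\to0$ and $V_n\to\infty$, and for every fixed $d$,*
$$\log\epsilon_n(d)\sim\log\delta_n(0,d)\sim-\frac{\pi^2V_n}{2D^2}.$$

*Proof.* By (4), only an upper bound on $\epsilon_n(d)$ is needed. Fix $\kappa\in(0,1]$ and put $\omega=\pi/(1+\kappa)$. For $u\ge0$,
$$\sin(\omega\min\{u,\tfrac12\})\le\sin\omega u+2\cdot\mathbf 1\{u>\tfrac12+\kappa\}.$$
For $0\le r\le\frac12$, the bracket in (5) has integral at most $2r\varphi_t(\kappa)$ over $u>\frac12+\kappa$. Also $r\le\sin\omega r$ on this range. Therefore
$$T_t[\sin(\omega\,\cdot)](r)\le\big(e^{-\omega^2a_t^2/2}+4\varphi_t(\kappa)\big)\sin\omega r.$$
By (7),
$$\epsilon_n(d)\le\pi Ge^G\Delta\prod_{t\le s}\big(e^{-\omega^2a_t^2/2}+4\varphi_t(\kappa)\big).$$
We have $\varphi_t(\kappa)=o(a_t^2)$, $V_s\ge V_n-3$ and $G\le72d$. Hence $\limsup V_n^{-1}\log\epsilon_n(d)\le-\omega^2/2$. Let $\kappa\downarrow0$. ∎

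The schedules (1) have $V_n\sim D^2n/(4\alpha^2\log^2n)$ and $V_n\sim D^2n/(8\alpha\log n)$ respectively. This proves (2).

The same exponents hold for every fixed record $i$. To see this, renumber the steps from $i$, and take all other records in the interval example to be zero. From any starting point $x\in[-\frac12,\frac12]$, the event $\{w_n^{(1)}>0\}$ has probability gap
$$g_0(x+\Delta/2)-g_0(x-\Delta/2)\ge\Delta\,\varphi_1(3/2)\,\tau_n.$$
Averaging over the starting point preserves this bound.

## 5 Asymptotic Analysis for $\delta$ in High Dimension

We now fix $\epsilon>0$ and let the dimension grow. In this section the noise is Gaussian, and
$$V_n\to\infty,\qquad a_{t+1}\ge q\,a_t\ \text{ for all }t\text{ and some }q\in(0,1].\tag{8}$$
These conditions hold for constant noise and for the Gaussian schedule in (1).

**Theorem 8.** *Assume (8). There is a constant $C$, depending only on $\epsilon$, $\Delta/D$ and the schedule $(a_t/D)$, with the following property. Let $\delta\ge0$ and $Y=\min\{d,\log(1/\delta)\}\ge3$, where $Y=d$ if $\delta=0$.*

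*(a) If $n\ge\log_2\log Y+C$, then $\delta_n(\epsilon,d)\le\delta$.*

*(b) If $1\le n\le\log_2\log Y-C$, then $\delta_n(\epsilon,d)>\delta$, even for linear losses.*

*In particular, for all large $n$,*
$$\exp\big(-\exp(2^{\,n+C})\big)\le\sup_d\delta_n(\epsilon,d)\le\exp\big(-\exp(2^{\,n-C})\big).$$

*Proof of (a).* First let $\delta>0$ and $f=\mathbf 1_{\mathcal A}+\delta$, so that $H_n\le2\log(1/\delta)$. Put $N_t=a_t^2G_{t-1}$. Parts (b) and (c) of Lemma 3 together give $N_n\le3\sqrt Y$.

With $c=2/q^2$, part (b) gives $N_t^2\le cN_{t+1}$ for $t<n$. Hence
$$N_t\le c\,(3\sqrt Y)^{2^{-(n-t)}}.$$

Let $\epsilon'=\min\{\epsilon,\log2\}$, and choose $m$ with $16ec\Delta/V_m\le\epsilon'$. If $n\ge m+1+\log_2\log Y$, then $N_t\le ec$ for all $t\le m$. Lemma 4 with $s=0$ and $U=V_m/2$ now gives $\Delta G_0\le\epsilon'$. By (3),
$$P(\mathcal A)+\delta\le e^{\epsilon'}\big(Q(\mathcal A)+\delta\big).$$
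Since $e^{\epsilon'}\le2$, this implies $(\epsilon,\delta)$-DP. The case $\delta=0$ follows by letting $\delta\downarrow0$. ∎

Part (b) is proved in Appendix B. The domain is a thin solid of revolution, whose slanted boundary turns the noise in the transverse coordinates into a strong drift along the axis. We divide the axis into levels, and the drift is roughly squared from one level to the next. A trajectory that reaches level $n$ at time $n$ gains greatly from having been at level $n-1$ one step earlier. This advantage propagates back to the protected record.

The example works from every initial point, so Theorem 8 also holds for each fixed record $i$, with $C$ depending on $i$.

## 6 Conclusion

For convex losses, the limit $\delta^*$ of the online analysis comes from multiplying one-step contraction coefficients. Under the same schedules and in fixed dimension, $\delta$ can be set to zero while $\epsilon$ vanishes at the rates (2), and linear losses rule out better exponents. Under (8), Gaussian noise needs $\log_2\log d+O(1)$ steps to reach a fixed level of pure DP.

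The constants are not optimized, and the additive constant in Theorem 8 includes the time needed to accumulate enough variance. Our lower bounds do not cover a prescribed positive strong convexity parameter, and we have not determined the worst case for the shuffled algorithm.

## A Proof of Lemma 3

**(a)** The function $\log f_t\circ\Pi_{\mathbb K}$ is $G_t$-Lipschitz. Using the same noise from $y$ and $y'$ gives $F_t(y)\le e^{G_t\|y-y'\|}F_t(y')$.

**(b)** We use the following case of Theorem 22 of Feldman et al. (2018). Suppose that two processes start at distance $r$, and alternate independent additive noises with the same nonexpansive maps. For any $r_j\ge0$ with sum $r$, the Rényi divergence of order $\gamma>1$ between their outputs is at most $\sum_jR_{\gamma,j}(r_j)$. Here $R_{\gamma,j}(u)$ is the largest such divergence between a translate of the $j$th noise by at most $u$ and the noise itself.

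For both our noises, $R_{\gamma,j}(u)\le\gamma u^2/(2a_j^2)$. In the Laplace case this holds because a log-likelihood ratio bounded in absolute value by $\epsilon$ gives Rényi divergence at most $\gamma\epsilon^2/2$ (Bun and Steinke, 2016).

Let $P_y$ be the law of $w_t$ given that the point before the noise of step $s+1$ is $y$. Taking $r_j$ proportional to $a_j^2$ gives
$$D_\gamma(P_y\|P_{y'})\le\gamma\mu^2/2,\qquad\mu=\|y-y'\|/\sqrt{V_{s,t}}.$$

Normalize so that $e^{-H_t}\le f_t\le1$. By Hölder's inequality and $f_t^{\gamma/(\gamma-1)}\le f_t$,
$$\log P_yf_t\le\frac{(\gamma-1)\mu^2}2+\Big(1-\frac1\gamma\Big)\log P_{y'}f_t.$$
Consequently
$$\log F_{s+1}(y)-\log F_{s+1}(y')\le\frac{(\gamma-1)\mu^2}2+\frac{H_t}{\gamma-1}.$$
The infimum over $\gamma>1$ is $\mu\sqrt{2H_t}$.

**(c)** For Laplace noise, the log-density is Lipschitz with constant $1/a_t\le1/a_t^2$.

For Gaussian noise, the claim is an inequality between the laws of two projected Gaussians. It therefore suffices to prove it for positive Lipschitz $f_t$. Put $h=f_t\circ\Pi_{\mathbb K}$ and $\mathbf n(z)=z-\Pi_{\mathbb K}(z)$.

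The field $\mathbf n$ is 1-Lipschitz, so $\operatorname{div}\mathbf n\le d$ almost everywhere. Projection is constant along normal rays, so $\langle\nabla h,\mathbf n\rangle=0$ almost everywhere. For $X\sim N(y,a_t^2I_d)$, Gaussian integration by parts gives
$$\mathbb E\big[h(X)\langle\mathbf n(X),X-y\rangle\big]=a_t^2\,\mathbb E\big[\operatorname{div}(h\mathbf n)(X)\big]\le d\,a_t^2\,\mathbb Eh(X).$$

A point $y\in\mathbb K^+$ is within distance $3/2$ of every point of $\mathbb K$. Thus
$$\langle\mathbf n(X),X-y\rangle\ge\|X-y\|^2-\tfrac32\|X-y\|.$$
Let $M=\mathbb E[h(X)\|X-y\|]/\mathbb Eh(X)$. Jensen's inequality gives $M^2\le\frac32M+da_t^2$, so $M\le\frac32+a_t\sqrt d$. Differentiating the Gaussian density,
$$\|\nabla\log F_t(y)\|\le M/a_t^2\le3\sqrt d/a_t^2.$$
Since $\mathbb K^+$ is convex, this proves the claim. ∎

## B Proof of Theorem 8(b)

Let $\bar\Phi$ be the standard normal tail. We use two standard facts. Its hazard rate $-\bar\Phi'/\bar\Phi$ is increasing, and lies between $u$ and $u+1$ at each $u\ge0$. Also, $\bar\Phi(2u)\ge e^{-4u^2}$ for $u\ge2$.

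**Parameters.** Define
$$b_1=\max\Big\{8,\ \frac4{a_1},\ \frac1q,\ \frac{2(\epsilon+3)}\Delta\Big\},\qquad b_{t+1}=2^{t+6}b_t^2.$$
Induction gives
$$b_t=2^{-t-7}(2^8b_1)^{2^{t-1}},\qquad b_t\ge4/a_t,\qquad b_t\ge2^{t+2}.\tag{9}$$
Write $b=b_n$. Set $p_0=\Delta/2$ and $p_t=p_{t-1}+2^{-t-2}$, so that $p_n<3/4$.

Let $R$ be the continuous convex function on $[0,p_n]$ that vanishes on $[0,p_0]$ and has slope $b_t$ on $[p_{t-1},p_t]$. For $\lambda\ge0$, put
$$J_\lambda(u)=\arg\min_{0\le x\le p_n}\big\{\tfrac12(x-u)^2+\lambda R(x)\big\}.$$
For $0<p\le p_n$, and with $R'_-$ the left derivative,
$$J_\lambda(u)\ge p\iff u\ge p+\lambda R'_-(p).\tag{10}$$
In particular, $J_\lambda(u)$ is nondecreasing and 1-Lipschitz in $u$, and it is $b$-Lipschitz in $\lambda$.

**Step 1: a one-dimensional chain.** Fix any $x_*\in[0,p_n]$. Consider
$$\bar X_t=J_{a_t}(\bar X_{t-1}+\xi_t),\qquad\bar X_0=x_*\pm\Delta/2.$$
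Let $\bar P$ and $\bar Q$ be the probabilities of $\{\bar X_n\ge p_n\}$ for the plus and minus signs. We show that
$$\bar P\ge e^{-5b^2},\qquad\bar Q\le\tfrac14e^{-\epsilon}\bar P.\tag{11}$$

For this chain, put $f_n(x)=\mathbf 1\{x\ge p_n\}$ and $f_{t-1}(x)=\mathbb Ef_t(J_{a_t}(x+\xi_t))$. These functions are nondecreasing and right-continuous. By (9) and (10),
$$f_{t-1}(p_{t-1})\ge\bar\Phi(2b_t)\,f_t(p_t)\ge e^{-4b_t^2}f_t(p_t).\tag{12}$$
Since $\bar P\ge f_0(p_0)$ and $\sum_{t\le n}b_t^2\le\frac54b^2$, the first part of (11) follows.

Write $f_t$ as a mixture of threshold functions and use (10). This gives
$$I_t(x)\le f_{t-1}(x)\le f_t(p_{t-1})+I_t(x),$$
where
$$I_t(x)=\int_{(p_{t-1},p_n]}\bar\Phi\Big(R'_-(p)+\frac{p-x}{a_t}\Big)\,df_t(p).$$
For $x\le2$, the argument of $\bar\Phi$ is at least $b_t-2/a_t\ge b_t/2$. The hazard bound and $a_t\le1$ give $I_t(x')\le e^{-b_t(x-x')/2}I_t(x)$ for $x'\le x\le2$.

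Let $r_t=f_t(p_{t-1})/f_t(p_t)$. Combining these estimates with (12), we obtain
$$\frac{f_{t-1}(x')}{f_{t-1}(x)}\le r_te^{4b_t^2}+e^{-b_t(x-x')/2}\qquad\text{for }p_{t-1}\le x\le2,\ \ x'\le x.\tag{13}$$

We claim that $r_t\le2e^{-8b_t^2}$ for $1\le t\le n$. This holds at $t=n$, since $r_n=0$. If it holds at some $t\ge2$, apply (13) with $x=p_{t-1}$ and $x'=p_{t-2}$ to get
$$r_{t-1}\le2e^{-4b_t^2}+e^{-8b_{t-1}^2}\le2e^{-8b_{t-1}^2}.$$

Finally, apply (13) at $t=1$ to the two initial points:
$$\bar Q/\bar P\le2e^{-4b_1^2}+e^{-b_1\Delta/2}\le2e^{-b_1\Delta/2}\le\tfrac14e^{-\epsilon}.$$
This proves (11).

**Step 2: realizing the chain by projection.** Let $k=\lceil b^{20}\rceil$, and define
$$\varrho(x)=\frac{R(p_n)-R(x)}{\sqrt k},\qquad\mathbb K=\big\{(x,z)\in[0,p_n]\times\mathbb R^k:\ \|z\|\le\varrho(x)\big\}.$$
The function $\varrho$ is concave and satisfies $0\le\varrho\le b^{-9}$. So $\mathbb K$ is compact and convex, with diameter at most $1$.

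Use the linear loss $\ell(w,x)=-xw^{(1)}$. The first record is $L$ under $P$ and $-L$ under $Q$, and all other records are zero. Start at any point of $\mathbb K$, and let $x_*$ be its first coordinate.

Suppose that $\|z\|\ge b^{-9}$. The first coordinate $x$ of $\Pi_{\mathbb K}(u,z)$ then minimizes
$$\tfrac12(x-u)^2+\tfrac12\big(\|z\|-\varrho(x)\big)^2$$
over $[0,p_n]$. The one-sided optimality conditions at $x$ show that
$$x=J_\lambda(u),\qquad\lambda=\frac{\|z\|-\varrho(x)}{\sqrt k}.\tag{14}$$

Write the transverse noise of step $t$ as $a_t\Gamma_t$, with $\Gamma_t\sim N(0,I_k)$. Let $\mathcal E$ be the event that $|\|\Gamma_t\|/\sqrt k-1|\le k^{-1/4}$ for all $t\le n$. The chi-square bound $\mathbb P(|\|\Gamma_t\|^2/k-1|>u)\le2e^{-ku^2/8}$, valid for $0<u<1$, gives
$$\mathbb P(\mathcal E^c)\le2n\,e^{-b^{10}/8}.$$

The transverse part of each iterate has norm at most $b^{-9}$. Hence, on $\mathcal E$, formula (14) applies at every step $t$, with
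$$|\lambda-a_t|\le k^{-1/4}+2b^{-9}/\sqrt k\le2b^{-5}.$$
Couple the first coordinate of the noise with $\xi_t$. The Lipschitz properties of $J$ then give, on $\mathcal E$,
$$|w_n^{(1)}-\bar X_n|\le2nb^{-4}\le\zeta:=b^{-3}.$$

**Step 3: the distinguishing event.** Let $\mathcal A=\{w_n^{(1)}\ge p_n-\zeta\}$. Then $P(\mathcal A)\ge\bar P-\mathbb P(\mathcal E^c)$.

To bound $Q(\mathcal A)$, note that $2\zeta<p_n-p_{n-1}$. Given $\bar X_{n-1}$, the events $\{\bar X_n\ge p_n\}$ and $\{\bar X_n\ge p_n-2\zeta\}$ have probabilities $\bar\Phi(u)$ and $\bar\Phi(u-2\zeta/a_n)$, where
$$u=b+(p_n-\bar X_{n-1})/a_n\le2b.$$
The ratio of the second probability to the first is at most $\exp((2b+1)2\zeta/a_n)\le2$. Thus $Q(\mathcal A)\le2\bar Q+\mathbb P(\mathcal E^c)$.

Using (11), together with $n\le b$, $\epsilon\le b$ and $b\ge8$, we conclude that
$$P(\mathcal A)-e^\epsilon Q(\mathcal A)\ge\tfrac12e^{-5b^2}-4n\,e^{\epsilon-b^{10}/8}\ge\tfrac14e^{-5b^2}>e^{-b^{21}}.$$

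The example has dimension $k+1\le b^{21}$, and it embeds in every higher dimension. By (9), there is a constant $C$ depending only on $b_1$ such that $n\le\log_2\log Y-C$ implies $b^{21}\le Y$. In that case the example fits in $\mathbb R^d$, and
$$\delta_n(\epsilon,d)>e^{-Y}\ge\delta.\qquad∎$$
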